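\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\let\phi\varphi
\def\R{\mathbb R}
\def\S{\mathcal S}
\def\E{\mathcal E}
\def\A{\mathcal A}
\def\Rk{\mathcal R}
\def\HM{\mathcal{HM}}
\def\cl{\operatorname{cl}}
\def\aff{\operatorname{aff}}
\def\zar{\operatorname{zar}}
\def\tr{\operatorname{tr}}
\def\adj{\operatorname{adj}}
\def\sgn{\operatorname{sgn}}
\newcommand{\zero}{{\mathtt 0}}
\newcommand{\one}{{\mathtt 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A criterion for testing stationary processes\\ at an exact level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ symbols of a finite-valued stationary ergodic process and must decide whether its distribution lies in a family $H_0$. Ryabko characterized the families for which this can be done consistently with Type~I error at most $\alpha$. We ask when the Type~I error can be made \emph{equal} to $\alpha$, for every distribution in $H_0$ and every sample size. We prove that this is possible if and only if the ergodic decomposition of every signed measure in the closed affine hull of $H_0$ gives mass 1 to $H_0$. Signed measures cannot be avoided, even for one-parameter families of two-state Markov chains. For two large classes of families the criterion reduces to $H_0$ being defined by polynomial equations. It follows that the hypothesis ``hidden Markov with at most $k$ states'' has an exact consistent test if and only if $k\le2$. Finally, consistent tests that are unbiased exist at every level only for hypotheses defined by forbidden words.
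\end{abstract}
\centerline{\em Keywords: Similar tests, exact $p$-values, ergodic decomposition, hidden Markov processes.}

\section{Introduction}
Let $X_1,\dots,X_n$ be the first $n$ symbols of a stationary ergodic process over a finite alphabet, and let $H_0$ be a family of such processes. We want to test $H_0$ against all the other stationary ergodic processes, with no assumption on memory or mixing. A consistent test of level $\alpha$ rejects a true $H_0$ with probability at most $\alpha$ at each sample size, and almost surely rejects a false $H_0$ from some time on.

The words ``at most'' leave much room. The actual probability of false rejection may depend on the unknown process and be far below $\alpha$. Classical tests, such as Student's and Fisher's, have a stronger property: after randomization if needed, this probability is exactly $\alpha$ under every null distribution. Such tests are called \emph{similar}; we call them \emph{exact}. Our question is which families of stationary ergodic processes have an exact consistent test.

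\smallskip\noindent{\bf Prior work.}
Ryabko \cite{r09} showed that $H_0$ has consistent tests of all levels precisely when every limit of processes from $H_0$ is a mixture of processes from $H_0$. His examples include hidden Markov processes with a bounded number of states. Purely asymptotic notions of consistency were studied in \cite{kief,nob}; see \cite{r19} for a survey. Recent work relates these notions to each other \cite{yao1,yao2} and gives testability criteria in other settings \cite{bsgm,lrr}. In these results the Type~I error is either bounded or controlled in the limit.

Exact tests have a long history for parametric models \cite{lin,leh}. They are usually obtained by conditioning on a sufficient statistic, which also works for Markov chains \cite{bm}. Two existence results are closest to ours. Zhang, Ramdas and Wang \cite{zrw} show that, for hypotheses that are polytopes of distributions, an exact $p$-value with non-trivial power exists if and only if the alternative misses the linear span of the null. McCormack \cite{mcc} studies unbiased tests for multinomial samples, and constructs them for null hypotheses given by polynomial equations. We take the linear span and the polynomial equations from these works. For dependent data, as we shall see, neither condition suffices for consistency, even when combined with Ryabko's. The existence of exact tests for general families of ergodic processes does not seem to have been considered.

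\smallskip\noindent{\bf The results.}
The answer has the same form as the criterion of \cite{r09}, but it requires leaving the set of probability distributions.

\smallskip\noindent{\bf Theorem.} A family $H_0$ has an exact consistent test if and only if it has mass 1 in the ergodic decomposition of every \emph{signed} measure from the closure of its \emph{affine hull}.

\smallskip
Here is what a signed measure can do. Consider the binary Markov chains for which
$$
(\text{mean length of a run of }\zero\text{s})+\lambda\,(\text{mean length of a run of }\one\text{s})=10 .
$$
For $\lambda=1$ and for $\lambda=2$ this is a compact algebraic curve of ergodic processes, and consistent tests of every level exist. For $\lambda=1$ they can be made exact. For $\lambda=2$ no exact test rejects the sample $\zero\zero\dots\zero$ with probability above $(1+\alpha)/2$, although this sample is exponentially unlikely under $H_0$. The obstruction is a ``mixture'' of the two constant sequences with weights $2$ and $-1$.

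We then identify two classes of families in which no such obstruction occurs, so that exact testability is equivalent to being defined by polynomial equations. The first contains all families of $m$-dependent processes, and all families obtained by passing a fixed ergodic source through unknown memoryless channels. The second consists of families of finite rank, and settles the question for hidden Markov processes. We also characterize the hypotheses that have unbiased consistent tests. All the results are existence statements; we make no claim about rates or computational cost.

\section{Preliminaries}
Let $A$ be a finite alphabet containing the letters $\zero$ and $\one$, and let $A^*$ be the set of words, including the empty word $\varnothing$. Write $\A$ for the algebra of finite real linear combinations of words, with concatenation as multiplication. We also read $f\in\A$ as a function on $A^\infty$, each word standing for the indicator of the sequences that begin with it. Every function of finitely many coordinates arises in this way. For a finite signed measure $\sigma$ on $A^\infty$ put $\sigma(f)=\int f\,d\sigma$. Let
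$$
e=\sum_{a\in A}a,\qquad e_N=\frac1N\sum_{j=0}^{N-1}e^j .
$$
Thus $\sigma(ue^jv)$ is the measure of the event that the sequence begins with $u$ and continues, after a gap of length $j$, with $v$.

The measure $\sigma$ is \emph{stationary} if $\sigma(ef)=\sigma(f)$ for all $f\in\A$. Let $\S_\pm$ be the space of stationary finite signed measures, $\S$ the set of probability measures in it, and $\E\subset\S$ the set of ergodic ones. By the ergodic theorem,
\begin{equation}\label{eq:erg}
\lim_{N\to\infty}\mu(fe_Ng)=\mu(f)\mu(g)\qquad(\mu\in\E,\ f,g\in\A),
\end{equation}
and $\mu(fe_Ng)$ is bounded uniformly in $N$ and $\mu$.

We give $\S_\pm$ the topology of convergence on each word. On $\S$ this is the topology of the distributional distance $d(\rho,\mu)=\sum_i2^{-i}|\rho(B_i)-\mu(B_i)|$, where $B_1,B_2,\dots$ lists the non-empty words. Replacing $\rho(B_i)$ by the frequency of $B_i$ in $X_{1..n}=X_1\dots X_n$ gives the empirical distance $\hat d(X_{1..n},\mu)$. For $\mu\in\E$ it tends to 0 $\mu$-a.s. The set $\S$ is compact, and $\E$ is a dense Borel subset of it; see \cite{gray,r19}.

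The {\bf ergodic decomposition} \cite{gray} extends to signed measures. The positive and negative parts of $\sigma\in\S_\pm$ are stationary, by minimality of the Jordan decomposition. Hence $\sigma=\int_\E\mu\,dW_\sigma(\mu)$ for a finite signed measure $W_\sigma$ on $\E$. It is unique: $W_\sigma(D)$ must be the $\sigma$-measure of the set of sequences whose word frequencies converge to the probabilities of some $\mu\in D$. We write $|W_\sigma|$ for its total variation measure.

A \emph{hypothesis} is a non-empty Borel set $H_0\subset\E$, and the elements of $\E\setminus H_0$ are the \emph{alternatives}.

\begin{definition}[closed affine hull]
The set $\cl\aff H_0$ is the closure in $\S_\pm$ of the set of finite sums $\sum c_i\rho_i$ with $\rho_i\in H_0$, $c_i\in\R$ and $\sum c_i=1$.
\end{definition}
Let $Z=\{f\in\A:\rho(f)=0\text{ for all }\rho\in H_0\}$. Linear algebra in each of the finite-dimensional spaces $\R^{A^n}$ gives
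\begin{equation}\label{eq:hull}
\cl\aff H_0=\{\sigma\in\S_\pm:\ \sigma(A^\infty)=1,\ \sigma(f)=0\text{ for all }f\in Z\}.
\end{equation}

A {\bf test} is a sequence of functions $\phi_n:A^n\to[0,1]$, where $\phi_n(X_{1..n})$ is the probability of rejecting $H_0$. As usual with discrete data, randomization is needed to attain a prescribed level.

\begin{definition}[exactness and consistency]
Let $\alpha\in(0,1)$. A test has level $\alpha$ if $\rho(\phi_n)\le\alpha$ for all $\rho\in H_0$ and all $n$. It is exact of level $\alpha$ if equality always holds. It is consistent if $\phi_n(X_{1..n})\to1$ almost surely under every alternative.
\end{definition}
If one draws a single uniform variable $U$ and rejects when $U<\phi_n(X_{1..n})$, then a consistent test almost surely makes finitely many Type~II errors, as required in \cite{r09}.

\section{Main results}
The proofs of all theorems and propositions are in Section~\ref{s:proofs}.

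\begin{theorem}\label{th:main}
For a hypothesis $H_0$, the three conditions below are equivalent.
\begin{itemize}
\item[(i)] For some $\alpha\in(0,1)$ there is a consistent test that is exact of level $\alpha$.
\item[(ii)] There are $p$-values $P_n$, depending on $X_{1..n}$ and on independent auxiliary randomness, that are uniform on $[0,1]$ under every $\rho\in H_0$ for every $n$, and tend to $0$ almost surely under every alternative.
\item[(iii)] $W_\sigma(H_0)=1$ for every $\sigma\in\cl\aff H_0$.
\end{itemize}
In this case exact consistent tests exist at every level.
\end{theorem}
We call such hypotheses \emph{exactly testable}. Condition (iii) does not say that $W_\sigma$ is concentrated on $H_0$. It may charge the alternatives, provided its positive and negative masses there cancel, and this does happen.

The test is built by averaging twice. We first average the empirical distance to $\S\cap\cl\aff H_0$ over several sample sizes, which gives tests whose Type~I error is uniformly small. We then average these tests, and obtain a function that is uniformly close to an element of $Z$. A small affine correction of that element is an exact test.

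Next we turn (iii) into a condition that involves only processes. By a \emph{polynomial} on $\E$ we mean a real polynomial in finitely many of the probabilities $\mu(w)$, $w\in A^*$. Let $\zar H_0$ be the set of common zeros in $\E$ of the polynomials that vanish on $H_0$, and call $H_0$ \emph{algebraic} if $H_0=\zar H_0$. For an exact test, $\mu(\phi_n)-\alpha$ is one of these polynomials. Hence
\begin{equation}\label{eq:blind}
\mu(\phi_n)=\alpha\quad\text{for all }\mu\in\zar H_0\text{ and all }n,
\end{equation}
and every exactly testable hypothesis is algebraic.

The \emph{rank} of a process $\mu$ is the rank of the infinite matrix $(\mu(uv))_{u,v\in A^*}$. Let $\Rk^k$ be the set of ergodic processes of rank at most $k$, so that $\Rk^0$ is empty and $\Rk^1$ consists of the i.i.d.\ processes. These sets are algebraic, being defined by the vanishing of minors.

\begin{theorem}\label{th:alg}
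Suppose that a hypothesis $H_0$ satisfies one of the following.
\begin{itemize}
\item[(a)] For each pair of words $u,v$, the functions $\rho\mapsto\rho(ue^jv)$, $j\ge0$, span a finite-dimensional space of functions on $H_0$.
\item[(b)] $\Rk^{k-1}\subset H_0\subset\Rk^k$ for some $k\ge1$.
\end{itemize}
Then $H_0$ is exactly testable if and only if it is algebraic.
\end{theorem}
Part (b) has a consequence for an arbitrary hypothesis $H_0\subset\Rk^k$, because $\zar H_0\cup\Rk^{k-1}$ is algebraic and satisfies (b). There is a single exact test of $H_0$ that is consistent against every alternative outside $\zar H_0$ of rank at least $k$, infinite rank included. By \eqref{eq:blind}, no exact test detects anything inside $\zar H_0$. The restriction on the rank cannot be dropped, as the example following Proposition~\ref{pr:markov} shows.

\section{Examples}
\noindent{\bf Exactness can cost all the power.}
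Fix $\beta\in\E$. For each $n$ choose finitely many ergodic processes within distance $1/n$ of $\beta$ whose distributions on $A^n$ affinely span those of all stationary processes. This is possible because $\S$ is convex and $\E$ is dense in it. Together with $\beta$, the chosen processes form a compact subset $H_0$ of $\E$, which has consistent tests of all levels by \cite{r09}. But $\S\subset\cl\aff H_0$, so an exact test rejects with probability $\alpha$ under every stationary process.

\smallskip\noindent{\bf Finite dependence and noisy observations.}
A process is $m$-dependent if $\mu(ue^mv)=\mu(u)\mu(v)$ for all words $u,v$. Then $\mu(ue^jv)$ is the same for all $j\ge m$, so every family of $m$-dependent processes satisfies (a). Thus $m$-dependence is exactly testable, and so are precisely its algebraic subfamilies.

Now pass a fixed finite-valued ergodic source $\eta$ through an unknown memoryless channel $K$. The output $\rho$ satisfies
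$$
\rho(ue^jv)=\sum_{u',v'}K(u|u')K(v|v')\,\eta(u'e^jv'),
$$
where $u',v'$ run over input words of the same lengths as $u,v$. For every $j$ this is a combination of the same finitely many functions of $K$. So (a) holds for any family of channels, whatever the mixing properties of $\eta$.

\smallskip\noindent{\bf Two-state Markov chains.}
Let $A=\{\zero,\one\}$. For $(p,q)\in(0,1]^2$ let $\rho_{p,q}$ be the stationary chain that leaves $\zero$ with probability $p$ and leaves $\one$ with probability $q$. The only other ergodic chains are the constant processes $\delta_\zero$ and $\delta_\one$. For a non-empty Borel set $\Theta\subset(0,1]^2$ put $H_\Theta=\{\rho_{p,q}:(p,q)\in\Theta\}$ and
$$
\Lambda=\{(s,t)\in\R^2:\ s/p+t/q\text{ agrees on $\Theta$ with a polynomial in }p,q\}.
$$
Call $\Theta$ algebraic if it is the set of common zeros in $(0,1]^2$ of some polynomials.

\begin{proposition}\label{pr:markov}
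The hypothesis $H_\Theta$ is exactly testable if and only if $\Theta$ is algebraic and $(1,1)\in\Lambda$. For any algebraic $\Theta$, the set $\cl\aff H_\Theta$ consists of the measures of total mass $1$ of the form
$$
\sigma_0+a\delta_\zero+b\delta_\one,
$$
where $\sigma_0\in\S_\pm$, $|W_{\sigma_0}|$ is concentrated on $H_\Theta$, and $(a,b)$ is orthogonal to $\Lambda$.
\end{proposition}

Take $\Theta=\{1/p+\lambda/q=c\}$ with $\lambda>0$ and $c>1+\lambda$. This is the example of the Introduction. The hypothesis is compact. It is also algebraic, being given by the Markov property and the equation $\mu(\zero)+\lambda\mu(\one)=c\mu(\zero\one)$. The function $1/p$ is not a polynomial on $\Theta$: an identity $1=p\,h(p,\lambda p/(cp-1))$ on an interval would persist at $p=0$. Hence $\Lambda$ is the line spanned by $(1,\lambda)$, and $H_\Theta$ is exactly testable if and only if $\lambda=1$.

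This example shows that condition (iii) can be neither weakened nor strengthened in the obvious ways.
\begin{itemize}
\item For $\lambda=2$ every \emph{probability} measure in $\cl\aff H_\Theta$ is a mixture of processes from $H_\Theta$, since $a,b\ge0$ and $a+2b=0$ force $a=b=0$. However, the hull contains $2\delta_\zero-\delta_\one$. Every exact test therefore satisfies $2\phi_n(\zero^n)-\phi_n(\one^n)=\alpha$, which gives $\phi_n(\zero^n)\le(1+\alpha)/2$.
\item For $\lambda=1$ the hull contains $\rho+\delta_\zero-\delta_\one$ for $\rho\in H_\Theta$. Its ergodic decomposition is not concentrated on $H_\Theta$, yet $H_\Theta$ is exactly testable.
\end{itemize}
In the second case every exact test has $\phi_n(\zero^n)=\phi_n(\one^n)$. So $H_\Theta\cup\{\delta_\zero\}$ is not exactly testable: adding one process to a hypothesis can destroy the property.

\smallskip\noindent{\bf Hidden Markov processes.}
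Let $\HM^k$ be the set of ergodic processes of the form $\mu(a_1\dots a_n)=\pi M_{a_1}\cdots M_{a_n}\mathbf 1$. Here the $M_a$ are non-negative square matrices of size at most $k$, their sum is a stochastic matrix with stationary distribution $\pi$, and $\mathbf 1$ is the all-ones column. In this convention the next state and the output letter are drawn jointly, given the current state.

\begin{proposition}\label{pr:hmm}
For every $k\ge1$ we have $\zar\HM^k=\Rk^k$. The hypothesis $\HM^k$ is exactly testable if and only if $k\le2$.
\end{proposition}
For $k\ge3$ the loss is described completely. By Theorem~\ref{th:alg}, one exact test of $\HM^k$ is consistent against all of $\E\setminus\Rk^k$. By \eqref{eq:blind}, every exact test has power $\alpha$ against $\Rk^k\setminus\HM^k$. The latter set contains processes that are not hidden Markov with any finite number of states.

\section{Unbiased testing}
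A classical reason to study exact tests is their relation to unbiased ones. A test of level $\alpha$ is {\bf unbiased} if $\xi(\phi_n)\ge\alpha$ for every alternative $\xi$ and every $n$. In the present setting this requirement is much stronger than exactness.

Call a word \emph{forbidden} if it has probability 0 under every process in $H_0$. Let $\widetilde H_0\supset H_0$ be the set of ergodic processes that give probability 0 to all forbidden words.

\begin{theorem}[unbiased testing]\label{th:unb}
Let $H_0\ne\E$ be a hypothesis that has consistent tests of all levels. Every unbiased test of level $\alpha$ satisfies $\mu(\phi_n)=\alpha$ for all $\mu\in\widetilde H_0$ and all $n$. In particular it is exact, and it can be consistent only if $H_0=\widetilde H_0$. Conversely, any hypothesis with $H_0=\widetilde H_0$ has unbiased consistent tests of all levels.
\end{theorem}
For example, suppose that a test of fair coin tossing has power above $\alpha$ against some ergodic process. Then it is biased: it has power below $\alpha$ against another one.

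\section{Proofs}\label{s:proofs}
We use Mazur's lemma in the following form. If $x_n\to0$ weakly in a normed space, then for every $j$ there are finite convex combinations of $x_j,x_{j+1},\dots$ of arbitrarily small norm.

Our first lemma is the sufficiency half of the criterion of \cite{r09}, in the form we need. We give a short independent proof.

\begin{lemma}[conservative tests]\label{l:cons}
Let $F\subset\S$ be a closed set containing $H_0$, with $W_\rho(H_0)=1$ for all $\rho\in F$. There are functions $h_j:A^\infty\to[0,1]$, each depending on finitely many coordinates, such that $\rho(h_j)\le1/j$ for all $\rho\in H_0$ and, almost surely under every alternative, $h_j=1$ for all large $j$.
\end{lemma}
\begin{proof}
Put $g_n=\inf_{\rho\in F}\hat d(X_{1..n},\rho)\in[0,1]$. For $\mu\in\E$ the triangle inequality gives $|g_n-d(\mu,F)|\le\hat d(X_{1..n},\mu)$, so $g_n\to d(\mu,F)$ $\mu$-a.s. This limit is 0 for $\mu\in H_0$. It is positive for an alternative $\xi$, because $W_\xi(H_0)=0$ implies $\xi\notin F$.

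For $\rho\in F$, dominated convergence gives $\rho(g_n)\to\int d(\mu,F)\,dW_\rho(\mu)=0$. The functions $\rho\mapsto\rho(g_n)$ are continuous and uniformly bounded on the compact set $F$, so they tend to 0 weakly in $C(F)$. By Mazur's lemma there is a finite convex combination $G_j$ of $g_j,g_{j+1},\dots$ with $\rho(G_j)\le j^{-2}$ for all $\rho\in F$. Under an alternative $\xi$ we still have $G_j\to d(\xi,F)>0$ almost surely. Take $h_j=\min(1,jG_j)$.
\end{proof}

The next lemma passes linear equations from a signed measure to its ergodic components. Cancellation between components is impossible for equations that remain valid whatever word is appended to them.

\begin{lemma}[no cancellation]\label{l:comp}
Let $\sigma\in\S_\pm$ and $J\subset\A$. If $\sigma(fe_Nv)\to0$ for all $f\in J$ and $v\in A^*$, then $|W_\sigma|$-almost every $\mu$ vanishes on all of $J$. In particular, this holds if $\sigma\in\cl\aff H_0$ and $fv\in Z$ for all $f\in J$ and $v\in A^*$.
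\end{lemma}
\begin{proof}
Fix $f\in J$. By \eqref{eq:erg} and dominated convergence, $\int\mu(v)\mu(f)\,dW_\sigma(\mu)=0$ for every word $v$. Thus $\mu(f)\,dW_\sigma(\mu)$ is an ergodic decomposition of the zero measure. By uniqueness, $\mu(f)=0$ for $|W_\sigma|$-almost every $\mu$. Since $\A$ has countable dimension, $J$ lies in the span of countably many of its elements, and one exceptional set serves for all $f\in J$.
\end{proof}

The following matrix representation is classical (see \cite{br}); we record what ergodicity adds to it. All algebra homomorphisms are unital, and $\adj$ denotes the adjugate matrix.

\begin{lemma}[representation]\label{l:rep}
Let $\mu\in\E$ have finite rank $r$. There are a homomorphism $M:\A\to\R^{r\times r}$, a row $\pi$ and a column $\tau$ such that $\mu(f)=\pi M(f)\tau$ for all $f\in\A$, and
$$
\pi\tau=1,\qquad\pi M(e)=\pi,\qquad M(e)\tau=\tau.
$$
The rows $\pi M(u)$, $u\in A^*$, span $\R^r$, and so do the columns $M(v)\tau$, $v\in A^*$. Moreover, $\adj(I-M(e))=c_\mu\tau\pi$ for some $c_\mu\ne0$.
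\end{lemma}
\begin{proof}
Identify $\R^r$ with the span of the functions $t_v:u\mapsto\mu(uv)$ on $A^*$. For a letter $a$ put $(M(a)t)(u)=t(ua)$, so that $M(a)t_v=t_{av}$. Let $\tau=t_\varnothing$, and let $\pi$ be evaluation at $\varnothing$. Then $M(v)\tau=t_v$, and $\pi M(u)$ is evaluation at $u$. Together with $\mu(ef)=\mu(fe)=\mu(f)$, this gives all the claims but the last.

By \eqref{eq:erg} and the spanning properties, $M(e_N)\to\tau\pi$. Both summands of $\R^r=\R\tau\oplus\ker\pi$ are invariant under $M(e)$. A fixed vector $x\in\ker\pi$ satisfies $x=M(e_N)x\to0$. Hence $I-M(e)$ is zero on $\R\tau$ and invertible on $\ker\pi$. Its adjugate is therefore the projection $\tau\pi$ multiplied by its determinant on $\ker\pi$.
\end{proof}

For $x_1,\dots,x_m,y_0,\dots,y_m\in\A$ define the Capelli polynomial
$$
C_m(x;y)=\sum_{\kappa}\sgn(\kappa)\,y_0x_{\kappa(1)}y_1x_{\kappa(2)}\cdots x_{\kappa(m)}y_m,
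$$
where $\kappa$ runs over the permutations of $\{1,\dots,m\}$. Let $J_m\subset\A$ be the linear span of all these elements. It is closed under multiplication by words. That matrix identities give linear constraints on matrix products is known in the theory of matrix product states; see \cite{nv}, where the observation is credited to Werner. We need a converse for ergodic processes.

\begin{lemma}[detecting rank]\label{l:cap}
Let $\mu\in\E$ and $r\ge1$. Then $\mu$ vanishes on $J_{r^2}$ if and only if its rank is less than $r$.
\end{lemma}
\begin{proof}
Let $m=r^2$. If the rank is less than $r$, then in Lemma~\ref{l:rep} the matrix $M(C_m(x;y))$ is an alternating multilinear function of $M(x_1),\dots,M(x_m)$. These lie in a space of dimension less than $m$, so it is zero.

Suppose that the rank is at least $r$, possibly infinite. Choose $a_1,\dots,a_r$ and $b_1,\dots,b_r$ in $\A$ such that $(\mu(a_ib_j))_{i,j}$ is the identity matrix. List the pairs in $\{1,\dots,r\}^2$ as $(i_s,j_s)$, $s=1,\dots,m$, and put $x_t=b_{i_t}e_Na_{j_t}$. By \eqref{eq:erg}, the matrix $(\mu(a_{i_s}x_tb_{j_s}))_{s,t}$ tends to the identity as $N\to\infty$. Fix an $N$ for which its determinant is non-zero. Now put
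$$
y_0=a_{i_1},\qquad y_s=b_{j_s}e_{N_s}a_{i_{s+1}}\quad(0<s<m),\qquad y_m=b_{j_m},
$$
and let $N_1,\dots,N_{m-1}$ tend to infinity one after another. By \eqref{eq:erg}, the iterated limit of $\mu(C_m(x;y))$ is
$$
\sum_\kappa\sgn(\kappa)\prod_{s=1}^m\mu(a_{i_s}x_{\kappa(s)}b_{j_s}),
$$
which is that determinant. So $\mu$ does not vanish on $J_m$.
\end{proof}

\smallskip\noindent{\em Proof of Theorem~\ref{th:main}.}
{\em (ii) $\Rightarrow$ (i).} For any $\alpha$, let $\phi_n(X_{1..n})$ be the probability over the auxiliary randomness that $P_n\le\alpha$. This test is exact of level $\alpha$. It is consistent by Fubini's theorem and dominated convergence.

{\em (i) $\Rightarrow$ (iii).} Let $\sigma\in\cl\aff H_0$. Since $\phi_n-\alpha\in Z$, we have $\sigma(\phi_n)=\alpha$ for all $n$. By dominated convergence with respect to $|W_\sigma|$,
$$
0=\sigma(\phi_n-\alpha)=\int_{\E\setminus H_0}(\mu(\phi_n)-\alpha)\,dW_\sigma(\mu)\longrightarrow(1-\alpha)\,W_\sigma(\E\setminus H_0).
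$$
As $W_\sigma(\E)=1$, we get $W_\sigma(H_0)=1$.

{\em (iii) $\Rightarrow$ (ii).} Lemma~\ref{l:cons} applies to $F=\S\cap\cl\aff H_0$; let $h_j$ be the resulting functions. Regard $Z$ as a subspace of $C(A^\infty)$, and let $\overline Z$ be its closure in the supremum norm. We claim that $h_j\to0$ weakly in $C(A^\infty)/\overline Z$.

The dual of this quotient consists of the finite signed measures $\sigma$ that vanish on $Z$. Such a measure is stationary, because $ef-f\in Z$ for all $f\in\A$. Fix $\rho_0\in H_0$. By \eqref{eq:hull}, the measure $\sigma+(1-\sigma(A^\infty))\rho_0$ lies in $\cl\aff H_0$, so (iii) gives $W_\sigma(\E\setminus H_0)=0$. Now $\mu(h_j)$ tends to 0 on $H_0$ and to 1 on $\E\setminus H_0$. Therefore
$$
\sigma(h_j)=\int\mu(h_j)\,dW_\sigma(\mu)\longrightarrow W_\sigma(\E\setminus H_0)=0,
$$
which proves the claim.

By Mazur's lemma, for every $j$ there are a finite convex combination $f_j$ of $h_j,h_{j+1},\dots$ and an element $z_j\in Z$ with $\|f_j-z_j\|_\infty\le1/j$. Put
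$$
\psi_j=\frac{jz_j+1}{j+2},\qquad\alpha_j=\frac1{j+2}.
$$
The function $\psi_j$ depends on finitely many coordinates and takes values in $[0,1]$. It satisfies $\rho(\psi_j)=\alpha_j$ for every $\rho\in H_0$. Almost surely under any alternative, for all large $j$ we have $f_j=1$ and hence $\psi_j\ge j/(j+2)$.

Let $U,U'$ be uniform on $[0,1]$, independent of each other and of the process. Given $n$, take the largest $j\le n$ for which $\psi_j$ depends only on $X_{1..n}$, and set
$$
P_n=\begin{cases}\alpha_jU'&\text{if }U<\psi_j,\\ \alpha_j+(1-\alpha_j)U'&\text{otherwise.}\end{cases}
$$
If there is no such $j$, set $P_n=U'$. Under $\rho\in H_0$ the first case has probability exactly $\alpha_j$, so $P_n$ is uniform. The index $j$ tends to infinity with $n$. Under an alternative the first case almost surely holds for all large $n$, so $P_n\to0$. \qed

\medskip\noindent{\em Proof of Theorem~\ref{th:alg}.}
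Necessity is \eqref{eq:blind}. For sufficiency, let $H_0$ be algebraic and $\sigma\in\cl\aff H_0$. We show that $|W_\sigma|$ is concentrated on $H_0$, which implies (iii).

{\em Case (a).} Identify $\A/Z$ with a space of functions on $H_0$. For $f,g\in\A$, the classes of the elements $fe_Ng$ lie in one finite-dimensional subspace $L$. By \eqref{eq:erg} they converge pointwise on $H_0$. Hence they converge in $L$ to the class of some $h\in\A$, with $\rho(h)=\rho(f)\rho(g)$ on $H_0$. Every $\sigma\in\cl\aff H_0$ defines a linear, hence continuous, functional on $L$, so
\begin{equation}\label{eq:prod}
\lim_{N\to\infty}\sigma(fe_Ng)=\sigma(h).
\end{equation}
If $f\in Z$, then $h\in Z$ and the limit is 0. By Lemma~\ref{l:comp} with $J=Z$, the measure $|W_\sigma|$ is concentrated on the set $H'=\E\cap\cl\aff H_0$.

Applying \eqref{eq:prod} to $\mu\in H'$ in place of $\sigma$ gives $\mu(f)\mu(g)=\mu(h)$ on $H'$. By induction on the degree, every polynomial agrees on $H'$ with $\mu\mapsto\mu(h)$ for some $h\in\A$. If the polynomial vanishes on $H_0\subset H'$, then $h\in Z$, so it vanishes on $H'$. Thus $H'\subset\zar H_0=H_0$.

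{\em Case (b).} Here a polynomial equation need not be equivalent to a linear one. We make it linear by multiplying it by a Capelli polynomial, using Razmyslov's device for absorbing traces \cite{raz}. Let $m=k^2$, and let $M$ range over all homomorphisms $\A\to\R^{k\times k}$. By a \emph{trace polynomial} we mean a polynomial $T(M)$ in the numbers $\tr M(w)$, $w\in A^*$. We claim that for every trace polynomial $T$ and every $g\in J_m$ there is $g'\in J_m$ with
\begin{equation}\label{eq:absorb}
M(g')=T(M)\,M(g)\quad\text{for all }M.
\end{equation}
By linearity and iteration it suffices to treat $T(M)=\tr M(w)$ and $g=C_m(x;y)$. Take
$$
g'=\frac1k\sum_{i=1}^mC_m(x_1,\dots,wx_i,\dots,x_m;y).
$$
An alternating $m$-linear form $\omega$ on an $m$-dimensional space satisfies
$$
\sum_i\omega(t_1,\dots,Bt_i,\dots,t_m)=(\tr B)\,\omega(t_1,\dots,t_m)
$$
for every linear operator $B$. Each entry of $M(g)$ is such a form in $M(x_1),\dots,M(x_m)$, and left multiplication by $M(w)$ on $\R^{k\times k}$ has trace $k\tr M(w)$. This proves \eqref{eq:absorb}.

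By the Cayley--Hamilton theorem and Newton's identities, the adjugate of a $k\times k$ matrix is a polynomial in that matrix, whose coefficients are fixed polynomials in the traces of its powers. Hence
$$
T_w(M)=\tr\big(\adj(I-M(e))\,M(w)\big)
$$
is a trace polynomial. If $M$ represents an ergodic process $\mu$ of rank $k$ as in Lemma~\ref{l:rep}, then $T_w(M)=c_\mu\,\mu(w)$.

Let $Q$ be a polynomial vanishing on $H_0$. Using $\mu(\varnothing)=1$, write it as a homogeneous polynomial of some degree $D$ in the $\mu(w)$. Substituting $T_w$ for $\mu(w)$ gives a trace polynomial. For every $g\in J_m$, \eqref{eq:absorb} then provides $g_Q\in J_m$ such that
\begin{equation}\label{eq:linear}
\mu(g_Qv)=c_\mu^D\,Q(\mu)\,\mu(gv)
\end{equation}
for all words $v$ and all ergodic $\mu$ of rank $k$. For ergodic $\mu$ of smaller rank, $\mu(g_Qv)=0$ by Lemma~\ref{l:cap}. Since $H_0\subset\Rk^k$, it follows that $g_Qv\in Z$ for all $v$. The same lemma gives $J_{(k+1)^2}\subset Z$.

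By Lemma~\ref{l:comp}, $|W_\sigma|$-almost every $\mu$ vanishes on $J_{(k+1)^2}$ and on all the elements $g_Q$. Such a $\mu$ has rank at most $k$, by Lemma~\ref{l:cap}. If its rank is smaller than $k$, it lies in $\Rk^{k-1}\subset H_0$. If its rank is $k$, Lemma~\ref{l:cap} gives $g\in J_m$ with $\mu(g)\ne0$. Then \eqref{eq:linear} with $v=\varnothing$ shows that $Q(\mu)=0$ for every $Q$ vanishing on $H_0$. So $\mu\in\zar H_0=H_0$. \qed

\medskip\noindent{\em Proof of Proposition~\ref{pr:markov}.}
The stationary distribution of $\rho_{p,q}$ is $(q,p)/(p+q)$. So $(p+q)\rho_{p,q}(w)$ is a polynomial divisible by $pq$ whenever $w$ contains both letters. For $w=\zero^n$ it is $q(1-p)^{n-1}$, and for $w=\one^n$ it is $p(1-q)^{n-1}$. Hence for each $f\in\A$ there is a polynomial $h_f$ with
$$
\Big(\frac1p+\frac1q\Big)\rho_{p,q}(f)=\frac{\delta_\zero(f)}p+\frac{\delta_\one(f)}q+h_f(p,q).
$$
The linear map $f\mapsto(\delta_\zero(f),\delta_\one(f),h_f)$ is onto $\R^2\times\R[p,q]$. Indeed, the words $\zero$, $\one$ and $\zero^i\one^j$ ($i,j\ge1$) go to $(1,0,0)$, $(0,1,0)$ and $(0,0,(1-p)^{i-1}(1-q)^{j-1})$. It follows that $\Lambda=\{(\delta_\zero(f),\delta_\one(f)):f\in Z\}$, and so
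\begin{equation}\label{eq:perp}
a\delta_\zero+b\delta_\one\text{ vanishes on }Z\iff(a,b)\perp\Lambda .
\end{equation}
In particular, all the measures described in the proposition lie in $\cl\aff H_\Theta$.

Suppose that $H_\Theta$ has an exact consistent test. Then $\Theta$ is the set of common zeros of the polynomials $(p+q)(\rho_{p,q}(\phi_n)-\alpha)$, so it is algebraic. If $(1,1)\notin\Lambda$, there is $(a,b)\perp\Lambda$ with $a+b=1$, and $a\delta_\zero+b\delta_\one$ violates (iii). This proves necessity.

Now let $\Theta$ be algebraic and $\sigma\in\cl\aff H_\Theta$. We first show that the components of $\sigma$ are Markov, by swapping excursions as in \cite{fre}. Let $x$ be a letter and $u,v,v'$ words. The words $uxvxv'x$ and $uxv'xvx$ have equal probabilities under every Markov chain, and this remains true when a word is appended to both. By Lemma~\ref{l:comp}, $|W_\sigma|$-almost every $\mu$ gives them equal probabilities, for all $x,u,v,v'$. By linearity we may replace $v$ by $ve_N$ and $v'$ by $e_{N'}$. Applying \eqref{eq:erg} twice, we obtain
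$$
\mu(uxv)\,\mu(x)^2=\mu(ux)\,\mu(xv)\,\mu(x).
$$
This is the Markov property, so $\mu$ is $\delta_\zero$, $\delta_\one$ or some $\rho_{p,q}$.

Next let $G=\sum_{i,j\ge1}c_{ij}(1-p)^{i-1}(1-q)^{j-1}$ be any polynomial vanishing on $\Theta$, and put $f=\sum c_{ij}\zero^i\one^j$. Then $\rho_{p,q}(fv)=G(p,q)\,\rho_{p,q}(\zero\one v)$, so $fv\in Z$ for all $v$. By Lemma~\ref{l:comp}, almost every component of the form $\rho_{p,q}$ satisfies $G(p,q)=0$ for all such $G$, and thus lies in $H_\Theta$.

Therefore $\sigma=\sigma_0+a\delta_\zero+b\delta_\one$ with $|W_{\sigma_0}|$ concentrated on $H_\Theta$. Both $\sigma$ and $\sigma_0$ vanish on $Z$, so $(a,b)\perp\Lambda$ by \eqref{eq:perp}. If $(1,1)\in\Lambda$, then $W_\sigma(H_\Theta)=1-a-b=1$, and Theorem~\ref{th:main} applies. \qed

\medskip\noindent{\em Proof of Proposition~\ref{pr:hmm}.}
Clearly $\HM^k\subset\Rk^k$, so $\zar\HM^k\subset\Rk^k$. Conversely, let $\mu\in\E$ have rank $r\le k$, and represent it by Lemma~\ref{l:rep}. Since $\pi\tau=1$, we can choose the basis so that $\tau=\mathbf 1$ and $\pi=(1/r,\dots,1/r)$. Put
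$$
M_a(t)=tM(a)+(1-t)\,\tau\pi/|A| .
$$
The sum of these matrices fixes $\pi$ and $\tau$. For small $|t|$ all their entries are positive, so they define a process in $\HM^k$. A polynomial $Q$ vanishing on $\HM^k$, evaluated at the numbers $\pi M_{a_1}(t)\cdots M_{a_n}(t)\tau$, gives a polynomial in $t$ that vanishes near 0. It therefore vanishes at $t=1$, that is, $Q(\mu)=0$. Thus $\zar\HM^k=\Rk^k$.

By \eqref{eq:blind} and Theorem~\ref{th:alg}(b), it remains to check that $\HM^k=\Rk^k$ exactly when $k\le2$. This is known from realization theory; we recall the arguments.

Let $\mu\in\E$ have rank $r\le2$. The closed convex cone generated by the columns $M(v)\tau$ spans $\R^r$ and is invariant under each $M(a)$. It contains no line, since the rows $\pi M(u)$ span $\R^r$ and are non-negative on it. As $r\le2$, it is generated by a basis, and in this basis $M(a)$, $\pi$ and $\tau$ are non-negative. We have $\tau=\sum_{v\in A^n}M(v)\tau$ for every $n$. A zero coordinate of $\tau$ would therefore be shared by all $M(v)\tau$, which is impossible. After rescaling the basis, $\tau=\mathbf 1$, and so $\mu\in\HM^r$.

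For $k\ge3$ we use an example of the kind found in \cite{fr,dn}. Let $\mu$ be the stationary renewal process on $\{\zero,\one\}$ in which the distance between consecutive $\one$s equals $j$ with probability $p_j=c\,2^{-j}(1-\cos j)$, $j\ge1$. It is ergodic. Let $L_j(v)$ be the probability of the word $v$ given that the first $\one$ occurs at time $j$. Condition on the time elapsed since the last $\one$ at the end of $u$, in the two-sided version of the process. This shows that each row $v\mapsto\mu(uv)$ is a convergent combination of the functions $\sum_{j\ge1}p_{i+j}L_j$, $i\ge0$. The sequences $(p_{i+j})_j$ lie in the span of $2^{-j}$, $2^{-j}\cos j$ and $2^{-j}\sin j$. Hence $\mu\in\Rk^3$.

If $\mu$ were hidden Markov, we would have $p_j=\mu(\one\zero^{j-1}\one)/\mu(\one)=xB^{j-1}y$ for a non-negative row $x$, matrix $B$ and column $y$. Berstel's theorem \cite[Chapter~8]{br} says that every pole of least modulus of the generating function of such a sequence is a positive multiple of a root of unity. But the poles of $\sum p_jz^j$ are $2$ and $2\exp(\pm\sqrt{-1})$, and $\exp(\sqrt{-1})$ is not a root of unity. \qed

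\medskip\noindent{\em Proof of Theorem~\ref{th:unb}.}
We first show that the alternatives are dense in $\S$. Take an alternative $\xi$, any $\rho\in\S$ and $t\in(0,1)$, and put $\rho_t=(1-t)\rho+t\xi$. A consistent test $\psi$ of level $t/2$ has $\rho_t(\psi_n)>t/2$ for large $n$, so $\rho_t\notin\cl H_0$. Since $\E$ is dense, $\rho_t$ is a limit of alternatives. Letting $t\to0$ shows that $\rho$ is one too.

Let $\phi$ be unbiased of level $\alpha$, and fix $n$. By continuity, $\rho(\phi_n)\ge\alpha$ for all $\rho\in\S$, with equality on $H_0$. Choose a finite mixture $\rho$ of processes from $H_0$ that gives positive probability to every word of length $n$ that is not forbidden. Let $\mu\in\widetilde H_0$. For small $t>0$, the restriction of $(1+t)\rho-t\mu$ to $A^n$ is a probability distribution, and its two marginals on $A^{n-1}$ agree. It is therefore the restriction of a stationary Markov chain of order $n-1$. Hence
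$$
(1+t)\alpha-t\mu(\phi_n)\ge\alpha ,
$$
that is, $\mu(\phi_n)\le\alpha$. Thus $\mu(\phi_n)=\alpha$.

Conversely, let $H_0=\widetilde H_0$. Put $\phi_n=1$ if the sample contains a forbidden word, and $\phi_n=\alpha$ otherwise. This test has level $\alpha$ and is unbiased. Under any alternative some forbidden word has positive probability, and so occurs almost surely. The test is therefore consistent. \qed

\end{document}
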